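# Non-Asymptotic Analysis for Self-Predictive Representation Learning without Time-scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive learning, the mechanism behind BYOL and SimSiam, trains an encoder together with a predictor of the encoder's own output on a second observation. In the linear model it is known to perform a spectral decomposition when the predictor is exactly optimal and the updates are noiseless. Whether this survives a trained predictor, finite step-sizes and a delayed target network was left open by Tang et al. (2023). We answer this question for whitened inputs with a symmetric positive definite cross-covariance. The algorithm uses one Markovian sample per step and a vanishing dither on the target input. From every orthonormal initialization, it avoids collapse and finds the principal eigenspace with squared error $\mathcal O(1/T)$, up to logarithmic factors. The predictor need not be the faster of the two networks. If it starts at $p_0I$, any step-size ratio above $p_0^2$ suffices, and this threshold is exact for $p_0<0$. A predictor initialized at zero may therefore learn more slowly than the encoder by any constant factor.

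## 1 Introduction

A reinforcement learning agent with high-dimensional observations needs a compact representation of its state. A common way to learn one is to predict the representation of the next observation from that of the current one. The same principle, with two views of an image in place of two consecutive states, underlies BYOL (Grill et al., 2020) and SimSiam (Chen and He, 2021). The zero encoder minimizes the prediction error, so the success of these methods has to be explained by their training dynamics.

Tang et al. (2023) gave such an explanation for linear models. They assumed exact expectations, continuous time, and a predictor that solves its least-squares problem at every instant. They showed that the encoder then cannot collapse and, for a symmetric transition matrix, improves a spectral objective. They singled out the faster predictor as essential. They left open the convergence of the dynamics, as well as the theory of finite step-sizes, non-optimal predictors and delayed targets. The limits of their idealized flow have since been classified (Senge, 2026), but recent analyses still work at the population level with an optimal predictor (Dai et al., 2026; Arbel et al., 2026).

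In this paper, we remove these idealizations together. Our starting point is the analysis of non-linear TDC by Wang, Zou and Zhou (2021). There, an auxiliary iterate tracks a least-squares solution defined by moving features, and its tracking error is bounded by the gradient of the objective instead of by the step-size. The predictor is an iterate of the same kind. However, their argument assumes a non-singular feature covariance, which here is the absence of collapse that we need to prove. It also needs a sufficiently fast tracker, and it yields only stationary points.

### 1.1 Challenges and Contributions

**Global convergence with a trained predictor.** We prove that the last iterate recovers the principal eigenspace with squared error $\mathcal O(\log^5T/T)$, with high probability and with constants polynomial in all problem parameters. Without an eigengap, we obtain a nearly optimal objective value from polynomially many samples. To our knowledge, convergence to the principal eigenspace with a gradient-trained predictor was not known for a general spectrum, even without sampling noise.

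**Tracking at an arbitrary step-size ratio.** A slow predictor can be far from optimal, so its error is not a small perturbation. We show that the predictor stays almost symmetric and almost commutes with the feature covariance. Consequently the encoder descends whatever the size of the tracking error, and a change of basis inside the learned subspace can only reduce that error. The tracking error is then bounded by the gradient, with no feedback in the other direction.

**A threshold for collapse.** The ratio of the two step-sizes only has to exceed the squared initial scale of the predictor. Below this threshold, the population dynamics can collapse exponentially fast.

**Saddle points.** Every invariant subspace gives an equilibrium, and the mean update is not a gradient field. We show that its linearization factors through a self-adjoint operator. This allows a coupling argument with Markovian samples and a delayed target.

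### 1.2 Related Work

**Optimal or prescribed predictors.** Tang et al. (2023) is the closest work. For their flow, Senge (2026, §10.37.5) reports that almost every limit is spanned by eigenvectors from the two ends of the spectrum. Dai et al. (2026) show that exact alternating updates reduce to power iteration. Arbel et al. (2026) study equilibria for non-linear encoders with an optimal linear predictor. X. Wang et al. (2021) set the predictor to a function of the encoder.

**Trained predictors.** Tian et al. (2021) derive the balancing identity between encoder and predictor that we use; see also Du et al. (2018). Their convergence analysis assumes isotropic data and augmentations and a symmetric predictor. In the resulting scalar model, they observe that a faster predictor shrinks the basin of collapse. Ponce et al. (2025) study equilibria and their local stability. Wen and Li (2022) analyze a trained head in a non-linear model with two features.

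**Proof techniques.** Lipshutz and Lipshutz (2026) find a gradient structure on an invariant manifold for a different subspace-learning network. Our treatment of the noise adapts the perturbed-state and Poisson-equation methods (Kushner and Yin, 2003). The coupling of two runs near a saddle is due to Jin et al. (2017).

## 2 Preliminaries

### 2.1 Data Model

We observe pairs $(x_t,y_t)\in\mathbb R^d\times\mathbb R^d$ that are functions of the state $O_t$ of a Markov chain. The chain has kernel $\mathsf K$, stationary law $\pi$ and an arbitrary initial law. Independent pairs are a special case. Let $M=\mathbb E_\pi[xy^\top]$.

For example, let $s_t$ be a chain on $d$ states with a symmetric transition matrix, and put $x_t=\sqrt d\,e_{s_t}$ and $y_t=\sqrt d\,e_{s_{t+1}}$. Then $\mathbb E_\pi[xx^\top]=I$ and $M$ is the transition matrix. This is the setting of Tang et al. (2023).

### 2.2 Linear Representations

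An encoder is a matrix $\Phi\in\mathbb R^{d\times k}$ with $k<d$, and a predictor is a matrix $P\in\mathbb R^{k\times k}$. Given a target encoder $\Psi$, the loss is $\frac12\|P^\top\Phi^\top x-\Psi^\top y\|^2$. No gradient passes through $\Psi$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

For whitened inputs and $\Psi=\Phi$ of full rank, the optimal predictor is
$$Q(\Phi)=(\Phi^\top\Phi)^{-1}\Phi^\top M\Phi .$$
For symmetric $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, we measure the quality of $\Phi$ by
$$J(\Phi)=\sum_{i\le k}\lambda_i-\operatorname{tr}Q(\Phi)\ \ge 0 .$$
Let $g=\lambda_k-\lambda_{k+1}$. Let $\Pi(\Phi)$ be the orthogonal projector onto the range of $\Phi$, and $\Pi_*$ the projector onto the top $k$ eigenvectors.

## 3 Self-Predictive Learning with a Trained Predictor

Algorithm 1 updates both networks from the same sample. It uses no projection, normalization or symmetrization. The choice $m=0$ gives the plain stop-gradient method, and $m>0$ gives a moving-average target.

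> **Algorithm 1: Self-Predictive Learning under Markovian Sampling**
>
> **Input:** $T$, step-sizes $\alpha,\beta>0$, momentum $m\in[0,1)$, dither level $\sigma\in[0,1]$
>
> **Initialization:** any $\Phi_0$ with $\Phi_0^\top\Phi_0=I$; $\Psi_0=\Phi_0$; $P_0=p_0I$
>
> **For** $t=0,\dots,T-1$:
> 1. Observe $(x_t,y_t)$. Set $\tilde y_t=y_t+\sigma\zeta_t$, with $\zeta_t$ independent and uniform on $\{\pm1\}^d$.
> 2. $\delta_t=\Psi_t^\top\tilde y_t-P_t^\top\Phi_t^\top x_t$
> 3. $\Phi_{t+1}=\Phi_t+\alpha\,x_t\delta_t^\top P_t^\top$
> 4. $P_{t+1}=P_t+\beta\,\Phi_t^\top x_t\delta_t^\top$
> 5. $\Psi_{t+1}=m\Psi_t+(1-m)\Phi_{t+1}$
>
> **Output:** $\Phi_T,P_T$

### 3.1 Non-asymptotic Error Bounds

**Assumption 1 (Bounded, whitened inputs).** $\|x_t\|,\|y_t\|\le\rho$ and $\mathbb E_\pi[xx^\top]=I$.

**Assumption 2 (Symmetry and positivity).** $M=M^\top$ and $\mu I\preceq M\preceq I$ for some $\mu>0$.

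Positivity can be arranged for any symmetric transition matrix. Replacing $y_t$ by $x_t$ with probability $3/4$ changes $M$ to $(3I+M)/4\succeq I/2$, and preserves the eigenvectors and their order.

**Assumption 3 (Uniform ergodicity).** $\sum_{j\ge0}\sup_o d_{TV}(\mathsf K^j(o,\cdot),\pi)\le\tau$.

Define
$$\kappa=\frac\beta\alpha,\qquad r=\kappa-p_0^2,\qquad \varepsilon=\sqrt{\alpha\log T}+T\alpha^2+\frac{\alpha}{1-m}.$$
The three terms of $\varepsilon$ come from sampling, discretization and the lag of the target.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\kappa>p_0^2$. Fix $\gamma\in(0,1]$ and put $L=\max\{d,\rho,\tau,1/\mu,1/\gamma,\kappa,1/r\}$. There is a constant $C_0$, bounded by an absolute power of $L$, with the following property. If $T\ge3$,*
$$\alpha T\ge C_0\log^4T\qquad\text{and}\qquad\varepsilon\le\frac1{C_0\log^2T},\tag{1}$$
*then the following hold with probability at least $1-2/T$.*

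1. *For all $t\le T$, $\Phi_t^\top\Phi_t\succeq\frac r{2\kappa}I$. Moreover,*
$$\frac1T\sum_{t<T}\|M\Phi_t-\Phi_tP_t\|^2\le C_0\Big(\frac1{\alpha T}+\varepsilon^2\Big).$$
2. *If $\sigma\ge1/T$, then $J(\Phi_T)\le\gamma$.*
3. *If $\sigma\ge1/T$ and $g\ge2\gamma$, then*
$$\|\Pi(\Phi_T)-\Pi_*\|^2+\|P_T-Q(\Phi_T)\|^2\le C_0\,\varepsilon^2 .$$

The smallest admissible step-size gives the following rate.

**Corollary 1.** *Suppose also that $g>0$ and $\sigma\in[1/T,1]$. Take $\gamma=g/2$, $\alpha=C_0\log^4T/T$ and $\beta=\kappa\alpha$. Once $T$ exceeds a polynomial in $L$ and $1/(1-m)$, with probability at least $1-2/T$,*
$$\|\Pi(\Phi_T)-\Pi_*\|^2+\|P_T-Q(\Phi_T)\|^2\le \frac{9C_0^2\log^5T}{T}.$$

Our second theorem concerns the population dynamics with the same initialization:
$$\dot\Phi=(M\Phi-\Phi P)P^\top,\qquad\dot P=\kappa\,\Phi^\top(M\Phi-\Phi P).\tag{2}$$

**Theorem 2.** *Let $M$ be symmetric with $-I\preceq M\preceq I$.*

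1. *If $\kappa>p_0^2$, then $\Phi^\top\Phi\succeq\frac r\kappa I$ at all times, the function $\operatorname{tr}(Q^2)-\operatorname{tr}((Q-P)^2)$ is non-decreasing, and the trajectory converges to an equilibrium.*
2. *Let $M\succeq0$. If $p_0<0$ and $\kappa<p_0^2$, or if $p_0>0$ and $\kappa<p_0^2-\lambda_1^2$, then $\Phi\to0$ exponentially fast.*

**Remark 1.** For $p_0=0$, every ratio $\kappa>0$ is admissible. In this model, a fast predictor is needed only to compensate for a large initial predictor. The monotone function in Theorem 2 is the trace objective of Tang et al. (2023) minus a squared tracking error.

**Remark 2.** Some excitation is necessary for a guarantee from every initialization. Let $d=2$, $k=1$ and $\lambda_1>\lambda_2$. Take $x=\sqrt2e_i$ and $y=\lambda_ix$, with $i$ uniform. If $\sigma=0$ and $\Phi_0=e_2$, the encoder stays parallel to $e_2$ forever. A dither of size $1/T$ per coordinate removes this obstruction.

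## 4 Proof Sketch

We outline the proof of Theorem 1. The appendix contains all details.

**Step 1.** After a rescaling, both step-sizes equal $\alpha$. Subtracting a running average of the noise turns the iterates into a path that solves the population equation up to a forcing of size $\varepsilon$. Every sample conserves $\Phi^\top\Phi-PP^\top$ to first order, which prevents collapse. This identity also makes the antisymmetric part of $P$ contract.

**Step 2.** After a constant time, the symmetric part of $P$ is positive definite. With $E=Q-P$, we then obtain
$$\dot J\le-c\|\nabla J\|^2+C\varepsilon^2,\qquad \frac{d}{ds}\operatorname{tr}(E^2)\le-c\|E\|^2+C\|\nabla J\|^2+C\varepsilon^2 .$$
The second inequality is a tracking bound of the type introduced by Wang, Zou and Zhou (2021). The first does not contain $E$, so combining them puts no further condition on $\kappa$.

**Step 3.** Suppose the iterates linger near a suboptimal equilibrium. We flip the sign of one dither vector and show that the two runs separate exponentially. They cannot both linger, so escape has constant probability in each window of logarithmic duration.

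**Step 4.** Step 2 limits the number of escapes, so the iterates reach a nearly optimal subspace. If there is an eigengap, both $J$ and $\|E\|^2$ then contract to order $\varepsilon^2$.

## 5 Conclusion

Linear self-predictive learning recovers the principal eigenspace from a single trajectory at the parametric rate, up to logarithms. The predictor can be trained by stochastic gradient steps on the same time-scale as the encoder, and the target can be delayed.

**Limitations:** Both networks are linear, the inputs are whitened and $M$ is symmetric. Global optimality also uses positivity of $M$ and the dither. The step-size depends on the horizon, and the memory $1/(1-m)$ of the target must be short compared with $1/\alpha$. We have not optimized the polynomial constants or the powers of $\log T$.

## References

- M. Arbel, B. Terver, J. Ponce. PEIRA: Why JEPA self-distillation may collapse and how to prevent it. arXiv:2605.17671, 2026.
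- X. Chen, K. He. Exploring simple Siamese representation learning. *CVPR*, 2021.
- B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- J.-B. Grill et al. Bootstrap your own latent. *NeurIPS*, 2020.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- D. Lipshutz, R. Lipshutz. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170, 2026.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- J. Ponce, B. Terver, M. Hebert, M. Arbel. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028, 2025.
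- S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
- Y. Tang et al. Understanding self-predictive learning for reinforcement learning. *ICML*, 2023.
- Y. Tian, X. Chen, S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.
- X. Wang, X. Chen, S. Du, Y. Tian. Towards demystifying representation learning with non-contrastive self-supervision. arXiv:2110.04947, 2021.
- Y. Wang, S. Zou, Y. Zhou. Non-asymptotic analysis for two time-scale TDC with general smooth function approximation. *NeurIPS*, 2021.
- Z. Wen, Y. Li. The mechanism of prediction head in non-contrastive self-supervised learning. arXiv:2205.06226, 2022.

# Appendix

**Constants.** The symbols $C$ and $c$ denote positive constants that may change between lines, with $C$ and $1/c$ bounded by absolute powers of $L$. They do not depend on the numbered constants $C_0,\dots,C_3$, which are fixed in Section B.5. We write $\mathcal O(a)$ for a quantity of norm at most $Ca$. By (1), we may assume that $\varepsilon$ is smaller than any given $c$ and that $T$ is larger than any given $C$. Also, $1/T\le\alpha\le\varepsilon^2$.

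**Rescaling.** Multiply $\Phi_t$ and $\Psi_t$ by $\sqrt\kappa$. This leaves $Q$, $J$ and $\Pi$ unchanged, makes both step-sizes equal to $\alpha$, and gives $\Phi_0^\top\Phi_0-P_0P_0^\top=rI$. We use this scale from now on.

**Notation.** For $Z=(\Phi,P)$, define
$$\Gamma=\Phi^\top\Phi,\qquad \bar P=\tfrac12(P+P^\top),\qquad R=M\Phi-\Phi P,\qquad N=M\Phi-\Phi Q,\qquad E=Q-P.$$
Then $\Phi^\top N=0$, $R=N+\Phi E$ and $\Phi^\top R=\Gamma E$. Put
$$\mathcal B_Z(X)=(XP^\top,\Phi^\top X),\qquad F(Z)=\mathcal B_Z(R),\qquad G(Z)(\xi^1,\xi^2)=\mathcal B_Z(\xi^1\Phi-\xi^2\Phi P).$$
Both $F$ and $G$ are polynomial in $Z$. With $\xi_t=(x_t\tilde y_t^\top-M,\ x_tx_t^\top-I)$ and $D_t=\Psi_t-\Phi_t$, the algorithm reads
$$Z_{t+1}=Z_t+\alpha\big[F(Z_t)+G(Z_t)\xi_t+\mathcal B_{Z_t}(x_t\tilde y_t^\top D_t)\big],\qquad D_{t+1}=m(D_t-\Phi_{t+1}+\Phi_t).\tag{3}$$

## A Useful Lemmas

### A.1 Derivative of the Optimal Predictor

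**Lemma 1.** *If $\Phi$ has full rank and $\dot\Phi=X+\Phi H$ with $\Phi^\top X=0$, then*
$$\dot Q=\Gamma^{-1}(X^\top N+N^\top X)+QH-HQ.$$
*In particular, $\nabla J=-2N\Gamma^{-1}$.*

*Proof.* Let $A=\Phi^\top M\Phi=\Gamma Q$. Since $M$ is symmetric and $X^\top M\Phi=X^\top N$,
$$\dot A=X^\top N+N^\top X+H^\top A+AH,\qquad \dot\Gamma=H^\top\Gamma+\Gamma H.$$
Substitute these into $\dot Q=\Gamma^{-1}(\dot A-\dot\Gamma Q)$. Taking the trace gives the gradient. ∎

### A.2 Geometry of the Objective

Let $U=\Phi\Gamma^{-1/2}$ and $M_1=U^\top MU$, which is similar to $Q$. Define
$$q=\lambda_{\min}(M_1),\qquad \lambda_\perp=\max_{\|v\|=1,\ \Phi^\top v=0}v^\top Mv,\qquad\nu=\|MU-UM_1\|=\|N\Gamma^{-1/2}\|.$$

**Lemma 2.** *Under Assumption 2:*

- *(a) $\frac g2\|\Pi-\Pi_*\|^2\le J\le\frac12\|\Pi-\Pi_*\|^2$ and $\nu\le2\|\Pi-\Pi_*\|$.*
- *(b) If $J\le g/2$, then $\nu^2\ge g^2J/4$.*
- *(c) $J\le k(\lambda_\perp-q)_++k\nu$.*

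*Proof.* (a) In an eigenbasis of $M$,
$$J=\sum_{i\le k}\lambda_i(1-\Pi_{ii})-\sum_{i>k}\lambda_i\Pi_{ii}.$$
In each sum the weights are non-negative and total $\omega=\frac12\|\Pi-\Pi_*\|^2$. Hence $g\omega\le J\le\omega$. The bound on $\nu=\|(I-\Pi)M\Pi\|$ follows from $(I-\Pi_*)M\Pi_*=0$.

(b) Interlacing gives $\lambda_i(M_1)\le\lambda_i$, so $q\ge\lambda_k-J\ge\lambda_{k+1}+g/2$. Let $V$ contain the bottom $d-k$ eigenvectors, with eigenvalue matrix $\Lambda$. Then
$$\nu\ge\|\Lambda V^\top U-V^\top UM_1\|\ge\tfrac g2\|V^\top U\|=\tfrac g2\sqrt\omega\ge\tfrac g2\sqrt J.$$

(c) Let $M'=\Pi M\Pi+(I-\Pi)M(I-\Pi)$. The operator norm of $M-M'$ is at most $\nu$. For $i\le k$,
$$\lambda_i(M')\le\max\{\lambda_i(M_1),\lambda_\perp\}\le\lambda_i(M_1)+(\lambda_\perp-q)_+.$$
Apply Weyl's inequality and sum over $i$. ∎

### A.3 Concentration of the Markovian Noise

Define $\Xi_0=0$ and $\Xi_{t+1}=(1-\alpha)\Xi_t+\alpha\xi_t$. Let $\mathcal G_t$ be the event that $\|\Xi_j\|\le C\sqrt{\alpha\log T}$ for all $j\le t$.

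**Lemma 3.** *For a suitable $C$ in this definition, $\mathbb P(\mathcal G_T)\ge1-1/T$.*

*Proof.* We have $\Xi_t=\sum_{j<t}w_j\xi_j$ with $w_j=\alpha(1-\alpha)^{t-1-j}$. These weights are monotone and at most $\alpha$, and $\sum_jw_j^2\le\alpha$.

Apart from the dither, each entry of $\xi_j$ has the form $f(O_j)$, with $|f|\le C$ and $\pi f=0$. By Assumption 3, $\hat f=\sum_{i\ge0}\mathsf K^if$ satisfies $|\hat f|\le C$, and
$$f(O_j)=\big[\hat f(O_j)-\hat f(O_{j+1})\big]+\big[\hat f(O_{j+1})-\mathsf K\hat f(O_j)\big].$$
The first bracket contributes $\mathcal O(\alpha)$ after summation by parts. The second is a bounded martingale difference. Given the data, the dither terms are independent, bounded and centered. Azuma's inequality and a union bound over entries and times finish the proof. ∎

## B Non-asymptotic Analysis of Algorithm 1

### B.1 Reduction to a Perturbed Flow

Let $z(s)$ be the piecewise linear path with $z(\alpha t)=Z_t-G(Z_t)\Xi_t$. Differential relations along $z$ hold for almost every $s$.

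**Lemma 4.** *Let $t_1\le T$. On $\mathcal G_{t_1}$, the following hold for $t\le t_1$ and $s\le\alpha t_1$.*

- *(a) $\|Z_t\|\le C$, $D_t=\mathcal O(\varepsilon)$ and $\dot z=F(z)+\mathcal O(\varepsilon)$. If $|s-\alpha t|\le\alpha$, then $z(s)=Z_t+\mathcal O(\varepsilon)$.*
- *(b) At both $Z_t$ and $z(s)$, we have $P=\bar P+\mathcal O(\varepsilon)$ and $\Gamma=rI+\bar P^2+\mathcal O(\varepsilon)\succeq\frac r2I$.*
- *(c) At $z(s)$, we have $\bar P\succeq\frac\mu2I$ whenever $s\ge s_0:=4(|p_0|+1)/(r\mu)$.*

*Proof.* (a) Put $u_0=k(\kappa+3)$. We first work up to and including the first step at which $\|Z_t\|>2\sqrt{u_0}+1$, if there is one. Since $\Psi_t$ is an average of past encoders, all increments in this range are $\mathcal O(\alpha)$. By (3), $D_t=\mathcal O(\alpha/(1-m))=\mathcal O(\varepsilon)$.

Using $\alpha\xi_t=\Xi_{t+1}-\Xi_t+\alpha\Xi_t$, we get
$$\begin{aligned}z(\alpha t+\alpha)-z(\alpha t)={}&\alpha F(Z_t)+\alpha G(Z_t)\Xi_t+\alpha\mathcal B_{Z_t}(x_t\tilde y_t^\top D_t)\\&-\big[G(Z_{t+1})-G(Z_t)\big]\Xi_{t+1}.\end{aligned}\tag{4}$$
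The last three terms are $\mathcal O(\alpha\varepsilon)$. This proves the claims about $z$ in this range.

Next let $K=\Gamma-PP^\top$. Each step has the form $\alpha\mathcal B_{Z_t}(X)$ with $X=x_t\delta_t^\top$. Its first-order effect on each of $\Gamma$ and $PP^\top$ is $\alpha(\Phi^\top XP^\top+PX^\top\Phi)$. Therefore $K_{t+1}-K_t=\mathcal O(\alpha^2)$, and
$$K=rI+\mathcal O(\varepsilon)\succeq0\quad\text{at }Z_t\text{ and at }z(s).\tag{5}$$

For $u=\|P\|^2$ along $z$,
$$\dot u=2\langle\Phi P,M\Phi-\Phi P\rangle+\mathcal O(\varepsilon)\le\|\Phi\|^2-\|\Phi P\|^2+\mathcal O(\varepsilon)\le kr+1+u-u^2/k.$$
Here we used (5), which gives $\|\Phi P\|^2\ge\|P^\top P\|^2\ge u^2/k$. The right side is negative for $u\ge u_0$, and $u(0)\le u_0$. Hence $u\le u_0$ and $\|z\|^2=\operatorname{tr}K+2u\le4u_0$. It follows that $\|Z_t\|\le2\sqrt{u_0}+C\varepsilon$, so the exit never occurs.

(b) By (5),
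$$\dot P=\Phi^\top M\Phi-rP-PP^\top P+\mathcal O(\varepsilon).\tag{6}$$
Let $W=P-P^\top$. Since $\|P^2\|^2=\langle P^\top P,PP^\top\rangle\le\|P^\top P\|^2$, Cauchy–Schwarz gives
$$\langle W,PP^\top P\rangle=\|P^\top P\|^2-\operatorname{tr}(P^2P^\top P)\ge0.$$
The matrix $\Phi^\top M\Phi$ is symmetric, so
$$\tfrac12\tfrac d{ds}\|W\|^2=2\langle W,\dot P\rangle\le-r\|W\|^2+C\varepsilon\|W\|.\tag{7}$$
As $W(0)=0$, we obtain $W=\mathcal O(\varepsilon)$. Together with (5) and part (a), this proves (b).

(c) By (6), part (b) and $\Phi^\top M\Phi\succeq\mu\Gamma$,
$$\dot{\bar P}\succeq(rI+\bar P^2)(\mu I-\bar P)-C\varepsilon I.$$
The smallest eigenvalue $p$ of $\bar P$ is Lipschitz in $s$. Almost everywhere, $\dot p=v^\top\dot{\bar P}v$ for a corresponding unit eigenvector $v$. Thus $\dot p\ge r\mu/4$ whenever $p\le\mu/2$. Since $p(0)=p_0$, the claim follows. ∎

### B.2 Tracking Error Analysis

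Let $\Theta=\operatorname{tr}(E^2)$.

**Lemma 5.** *On $\mathcal G_T$, along $z(s)$ for $s_0\le s\le\alpha T$,*
$$\dot J\le-c\|N\|^2+C\varepsilon^2,\tag{8}$$
$$\dot\Theta\le-c\|E\|^2+C\|N\|^2+C\varepsilon^2,\qquad c\|E\|^2-C\varepsilon^2\le\Theta\le\|E\|^2.\tag{9}$$
*Consequently, for every interval $\mathcal I\subseteq[s_0,\alpha T]$,*
$$\int_{\mathcal I}\|R(z(s))\|^2ds\le C(1+\varepsilon^2|\mathcal I|).\tag{10}$$

*Proof.* We have $\dot\Phi=NP^\top+\Phi EP^\top+\mathcal O(\varepsilon)$ and $\dot P=\Gamma E+\mathcal O(\varepsilon)$. By Lemma 1,
$$\dot J=-\operatorname{tr}\big(N^\top N(\Gamma^{-1}P+P^\top\Gamma^{-1})\big)+\mathcal O(\varepsilon\|N\|).$$
By Lemma 4,
$$\Gamma^{-1}P+P^\top\Gamma^{-1}=2\bar P(rI+\bar P^2)^{-1}+\mathcal O(\varepsilon)\succeq cI.$$
Young's inequality now gives (8).

Lemma 1 also gives
$$\dot E=QEP^\top-EP^\top Q-\Gamma E+\mathcal O(\|N\|^2+\varepsilon).$$
Since $EQ-QE=EP-PE$,
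$$\tfrac12\dot\Theta=\operatorname{tr}\big((EP-PE)EP^\top\big)-\operatorname{tr}(E\Gamma E)+\mathcal O\big(\|E\|(\|N\|^2+\varepsilon)\big).$$
At a fixed time, choose an orthonormal basis in which $\bar P=\operatorname{diag}(p_1,\dots,p_k)$, and let $b_i=r+p_i^2$. By Lemma 4(b) and boundedness of $E$,
$$\tfrac12\dot\Theta=-\sum_{i,j}\Big[\tfrac12(p_i-p_j)^2+b_i\Big]E_{ij}E_{ji}+\mathcal O\big(\|E\|(\|N\|^2+\varepsilon)\big).\tag{11}$$

The matrix $\Gamma E=\Phi^\top M\Phi-\Gamma P$ is symmetric up to $\mathcal O(\varepsilon)$. Hence $b_iE_{ij}=b_jE_{ji}+\mathcal O(\varepsilon)$, and
$$E_{ij}E_{ji}=\frac{b_i}{b_j}E_{ij}^2+\mathcal O(\varepsilon\|E\|).$$
Insert this into (11) and into $\Theta=\sum_{i,j}E_{ij}E_{ji}$. Since $c\le b_i\le C$ and $\|N\|\le C$, Young's inequality gives the first two inequalities in (9). The last one is Cauchy–Schwarz.

For a small enough $c'$, the bounded function $J+c'\Theta$ has derivative at most $-c(\|N\|^2+\|E\|^2)+C\varepsilon^2$. Integrating and using $R=N+\Phi E$ proves (10). ∎

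### B.3 Escape from Suboptimal Equilibria

Set $h=C_1\log T$ and $\eta=1/(C_2h)$. By (1), we may assume that $\varepsilon h\le\eta$. A *window* is a range of steps $[t_0,t_1]\subseteq[0,T]$ with $t_1-t_0=\lceil h/\alpha\rceil$. Call it *slow* if
$$\int_{\alpha t_0}^{\alpha t_1}\|R(z(s))\|^2ds\le\eta^2/h.$$
Call it *stuck* if $\mathcal G_{t_1}$ holds, the window is slow, and $J(\Phi_{t_0})>\gamma/2$.

Let $\mathcal F_t$ be generated by the entire data sequence and by $\zeta_0,\dots,\zeta_{t-1}$. The event that the window is stuck belongs to $\mathcal F_{t_1}$.

**Lemma 6.** *If $\sigma\ge1/T$, then $\mathbb P(\text{stuck}\mid\mathcal F_{t_0})\le29/32$.*

*Proof.* Condition on $\mathcal F_{t_0}$, so that only the dither in the window matters. Assume that some choice of its signs makes the window stuck, since otherwise there is nothing to prove.

**Localization.** On a stuck run, Cauchy–Schwarz gives $\int\|R\|\le\sqrt2\,\eta$, and $\|R\|\le\eta$ at some time in the window. Let $Z^\circ=(\Phi_\circ,P_\circ)=(\Phi_{t_0},\bar P_{t_0})$. By Lemma 4 and $\varepsilon h\le\eta$,
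$$R(Z^\circ)=\mathcal O(\eta),\qquad Z_t=Z^\circ+\mathcal O(\eta)\quad(t_0\le t\le t_1).\tag{12}$$

**An unstable direction.** Let $\mathcal B=\mathcal B_{Z^\circ}$. Let $\mathcal C(\Phi',P')=M\Phi'-\Phi'P_\circ-\Phi_\circ P'$ be the derivative of $R$ at $Z^\circ$. Within distance $\mathcal O(\eta)$ of $Z^\circ$, the derivative of $F$ is $\mathcal{BC}+\mathcal O(\eta)$. The product in the other order,
$$\mathcal A(X):=\mathcal{CB}(X)=MXP_\circ-XP_\circ^2-\Phi_\circ\Phi_\circ^\top X,$$
is self-adjoint. Let $a$ be its largest eigenvalue and $X_*$ a corresponding unit eigenvector.

By (12), both $\nu$ and $Q(\Phi_\circ)-P_\circ$ are $\mathcal O(\eta)$. Lemma 2(c) therefore gives $\lambda_\perp-q\ge\gamma/(4k)$. Let $v$ attain $\lambda_\perp$, and let $w$ be a unit vector with $Q(\Phi_\circ)w=qw$. Then $P_\circ w=qw+\mathcal O(\eta)$. Since $q\ge\mu$,
$$a\ge\langle vw^\top,\mathcal A(vw^\top)\rangle=q(\lambda_\perp-q)+\mathcal O(\eta)\ge\frac{\mu\gamma}{8k}.$$

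Define $\psi(Y)=\langle X_*,\mathcal CY\rangle$. Then $\psi(\mathcal{BC}Y)=a\psi(Y)$. We also have
$$(I+\alpha\mathcal{BC})^j=I+\alpha\mathcal B\sum_{i<j}(I+\alpha\mathcal A)^i\,\mathcal C.$$
As $0\preceq I+\alpha\mathcal A\preceq(1+\alpha a)I$ and $a\ge c$, this gives
$$\|(I+\alpha\mathcal{BC})^j\|\le C(1+\alpha a)^j.\tag{13}$$

**The coupling.** On $\mathcal G_{t_1}$, summing the recursion for $\Xi_t$ shows that $x_tx_t^\top$ averages to $I+\mathcal O(\varepsilon)$ over the first $\lceil1/\alpha\rceil$ steps of the window. So one of these steps has $\|X_*^\top x_t\|^2\ge1/2$. Let $t_*$ be the first such step, and put $b=\Phi_\circ X_*^\top x_{t_*}$. Both are $\mathcal F_{t_0}$-measurable, and $\|b\|^2\ge r/4$.

Since $\mathbb E(b^\top\zeta_{t_*})^4\le3\|b\|^4$, the Paley–Zygmund inequality shows that the event
$$\mathcal E=\{|b^\top\zeta_{t_*}|\ge\|b\|/2\}$$
has probability at least $3/16$. Pair each sign pattern in $\mathcal E$ with the pattern obtained by negating $\zeta_{t_*}$, which is also in $\mathcal E$. It suffices to show that two paired runs $Z,Z'$ cannot both be stuck.

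Suppose that they are, and let $Y_t=Z_t-Z'_t$. By (12),
$$Y_{t_*+1}=2\alpha\sigma\,\mathcal B_{Z_{t_*}}(x_{t_*}\zeta_{t_*}^\top\Psi_{t_*})=2\alpha\sigma\big[\mathcal B(x_{t_*}\zeta_{t_*}^\top\Phi_\circ)+\mathcal O(\eta)\big].$$
Therefore
$$\|Y_{t_*+1}\|\le C\alpha\sigma,\qquad|\psi(Y_{t_*+1})|=2\alpha\sigma\,|a\,b^\top\zeta_{t_*}+\mathcal O(\eta)|\ge c\alpha\sigma.\tag{14}$$

**The target lag.** After step $t_*$, the runs have the same inputs. Let $u_t=\|D_t-D'_t\|/\|Y_t\|$. By (3), $u_{t_*+1}\le1$. Whenever $u_t\le1$, (3) gives
$$\|Y_{t+1}-Y_t\|\le C\alpha\|Y_t\|,\qquad u_{t+1}\le mu_t+C\alpha.$$
Since $C\alpha\le1-m$, induction shows that for $t_*<t\le t_1$,
$$Y_t\ne0\qquad\text{and}\qquad u_t\le\min\{1,\ m^{t-t_*-1}+C\varepsilon\}.$$

**Separation.** Let $G_t=G(Z_t)-G(Z'_t)$. This is a polynomial in $(Z_t,Z'_t)$ applied linearly to $Y_t$. Hence $G_t=\mathcal O(\|Y_t\|)$ and $G_{t+1}-G_t=\mathcal O(\alpha\|Y_t\|)$. With $\Xi_t$ taken from the first run, set
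$$\tilde Y_t=Y_t-G_t\Xi_t=Y_t+\mathcal O(\varepsilon\|Y_t\|).$$
Then (14) also holds for $\tilde Y_{t_*+1}$. The computation in (4), applied to the difference of the runs, gives for $t>t_*$
$$\tilde Y_{t+1}=(I+\alpha\mathcal{BC})\tilde Y_t+e_t,\qquad\|e_t\|\le\theta_t\|\tilde Y_t\|,\qquad\theta_t=C\alpha(\eta+u_t).$$
Over the window, $\sum_t\theta_t\le C\eta h=C/C_2$.

By (13), variation of constants and the discrete Gronwall inequality,
$$\|\tilde Y_{t_*+1+j}\|\le C\alpha\sigma(1+\alpha a)^j.$$
Applying $\psi$ to the recursion and using (14), we obtain for large enough $C_2$
$$\frac{|\psi(\tilde Y_{t_*+1+j})|}{(1+\alpha a)^j}\ge c\alpha\sigma-C\alpha\sigma\sum_t\theta_t\ge\frac{c\alpha\sigma}2.$$
At the end of the window, $j\ge h/(2\alpha)$. For large enough $C_1$, this gives $(1+\alpha a)^j\ge e^{ah/4}\ge T^3$. Since $\alpha\sigma\ge T^{-2}$, we get $|\psi(\tilde Y_{t_1})|\ge cT$. This contradicts the boundedness of both runs. ∎

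### B.4 Proof of Theorem 1

**Part 1.** On $\mathcal G_T$, Lemma 4(b) gives $\Gamma\succeq\frac r2I$, which is the stated bound in the original scale. By Lemma 4(a), the bound $s_0\le C$ and (10),
$$\alpha\sum_{t<T}\|R(Z_t)\|^2\le2\int_0^{\alpha T}\|R(z(s))\|^2ds+C\alpha T\varepsilon^2\le C(1+\alpha T\varepsilon^2).$$
Divide by $\alpha T$ and undo the rescaling.

**Part 2.** Let $\ell=\lceil C_3h^3\rceil$, and take $\ell+2$ consecutive windows ending at step $T$. Their total duration is at most $2h(\ell+2)$. By (1), they start after time $s_0$, and $\varepsilon^2h(\ell+2)$ is as small as we require.

By (10), on $\mathcal G_T$ the number of windows that are not slow is at most
$$Ch/\eta^2=CC_2^2h^3\le\ell/32.$$
By Lemma 6 and the Azuma–Hoeffding inequality, more than $\ell/32$ of the first $\ell$ windows are not stuck, except with probability $e^{-\ell/128}\le1/T$.

Hence, with probability at least $1-2/T$, the event $\mathcal G_T$ holds and one of the first $\ell$ windows is slow but not stuck. At its first step, $J(\Phi_{t_0})\le\gamma/2$. By (8), at all later times,
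$$J(z(s))\le\gamma/2+C\varepsilon+C\varepsilon^2h(\ell+2)\le3\gamma/4.\tag{15}$$
Since $Z_T=z(\alpha T)+\mathcal O(\varepsilon)$, we conclude that $J(\Phi_T)\le\gamma$.

**Part 3.** If $g\ge2\gamma$, then (15) gives $J\le g/2$ throughout the last two windows. Lemma 2(b) and (8) imply
$$\dot J\le-cJ+C\varepsilon^2.$$
As $e^{-ch}\le1/T\le\varepsilon^2$, we have $J\le C\varepsilon^2$ throughout the last window. By Lemma 2(a), $\|\Pi-\Pi_*\|^2+\|N\|^2\le C\varepsilon^2$ there.

In that window, (9) now gives $\dot\Theta\le-c\Theta+C\varepsilon^2$. Thus $\Theta\le C\varepsilon^2$ at time $\alpha T$, and so $\|E\|^2\le C\varepsilon^2$. The maps $\Pi$ and $Q$ are $C$-Lipschitz near the path, so both bounds pass from $z(\alpha T)$ to $Z_T$. ∎

### B.5 Choice of Constants and Step-sizes

The numbered constants are chosen in the following order. Each is bounded by an absolute power of $L$.

1. Choose $C_1$ so that $h\ge4$, $e^{\mu\gamma h/(32k)}\ge T^3$ and $e^{-ch}\le1/T$.
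2. Choose $C_2$ so that the errors $\mathcal O(\eta)$ and $\mathcal O(\eta h)$ in Lemma 6 are small enough.
3. Choose $C_3$ so that $CC_2^2h^3\le\ell/32$ and $e^{-\ell/128}\le1/T$.
4. Choose $C_0$ so that (1) implies $\alpha T\ge s_0+2h(\ell+2)$, $\varepsilon h\le\eta$, and the required smallness of $\varepsilon$ and $\varepsilon^2h(\ell+2)$. This is possible because $h\ell$ is of order $\log^4T$. Also take $C_0$ larger than the constants in the final bounds.

For Corollary 1, take $\alpha=C_0\log^4T/T$. Once $T$ exceeds a polynomial in $L$ and $1/(1-m)$, the term $\sqrt{\alpha\log T}$ is the largest of the three terms in $\varepsilon$, and (1) holds. Then $\varepsilon^2\le9C_0\log^5T/T$, and the corollary follows from Part 3. ∎

## C Analysis of the Population Dynamics

We prove Theorem 2. After rescaling, (2) becomes $\dot Z=F(Z)$. The identity $\Gamma-PP^\top=rI$ now holds exactly. Inequality (7) holds with $\varepsilon=0$, for either sign of $r$ and any symmetric $M$. Since $W(0)=0$, the predictor stays symmetric, and $\Gamma=rI+P^2$.

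**Part 1.** Here $r>0$, so $\Gamma\succeq rI$. The boundedness argument of Lemma 4(a) uses only $-I\preceq M\preceq I$, so the trajectory is bounded and exists for all time. By Lemma 1 and the computation leading to (11), in an eigenbasis of $P$,
$$\frac12\frac d{ds}\big[\operatorname{tr}(Q^2)-\operatorname{tr}(E^2)\big]=2\operatorname{tr}(N^\top N\,P^2\Gamma^{-1})+\sum_{i,j}\Big[\tfrac12(p_i-p_j)^2+b_i\Big]\frac{b_i}{b_j}E_{ij}^2\ \ge0.$$

For convergence, consider the following polynomial on pairs $(\Phi,P)$ with $P$ symmetric:
$$\mathcal L=\operatorname{tr}(\Phi^\top M\Phi P)-\operatorname{tr}(\Phi^\top\Phi P^2)+\tfrac r2\operatorname{tr}(P^2)+\tfrac14\operatorname{tr}(P^4).$$
Along the trajectory, $\Gamma=rI+P^2$ gives
$$\nabla_\Phi\mathcal L=2\dot\Phi,\qquad \nabla_P\mathcal L=\Phi^\top M\Phi-rP-P^3=\dot P.$$
So in the coordinates $(\sqrt2\Phi,P)$, the trajectory follows the gradient flow of $\mathcal L$. Every bounded trajectory of the gradient flow of a real-analytic function converges (Łojasiewicz, 1984). The limit is an equilibrium of (2).

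**Part 2.** Here $r<0$ and $P^2=\Gamma+|r|I\succeq|r|I$. By continuity, all eigenvalues of $P$ keep the sign of $p_0$. We have
$$\tfrac12\tfrac d{ds}\|\Phi\|^2=\operatorname{tr}(\Phi^\top M\Phi P)-\operatorname{tr}(\Gamma P^2).$$
If $p_0<0$, the first term is non-positive, so the right side is at most $-|r|\,\|\Phi\|^2$. If $p_0>0$, then $P\succeq\sqrt{|r|}\,I$ with $\sqrt{|r|}>\lambda_1$, so the right side is at most
$$\operatorname{tr}\big(\Gamma(\lambda_1P-P^2)\big)\le-\sqrt{|r|}\big(\sqrt{|r|}-\lambda_1\big)\|\Phi\|^2.$$
In both cases the solution stays bounded and $\Phi$ decays exponentially. ∎
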